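# Equivalence of compositional expressions on large domains is the same over all semifields with at least three elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malvestuto extended Jiroušek's composition operator to functions with values in a semifield, and characterized the set systems for which all compositional expressions with a given key are equivalent. We decide the equivalence of any two compositional expressions with the same base scheme over any semifield, provided that the domains of the variables are large enough. As in Malvestuto's definition, no set occurs twice in an expression. We attach to each expression a *reduced form*, computable in polynomial time. Expressions with equal reduced forms are always equivalent. Expressions with different reduced forms are inequivalent over every semifield with at least three elements, once the domain sizes reach a bound that depends only on the expressions. Thus the max-product semifield and the finite fields other than GF(2) admit no law of composition, valid for all domains, that fails over the real numbers. Over the two semifields with two elements, all expressions with the same base scheme are equivalent. An example over GF(3) shows that the condition on domains cannot be removed. We also characterize the expressions whose value is, for all domains, a product of integer powers of marginals of the inputs.

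*Keywords:* compositional expression, semifield, equivalence, reduced form, colour refinement

*Classification:* 05C65, 12K10, 68T37

## 1. INTRODUCTION

Jiroušek's composition operator $\triangleright$ [5, 6] assembles a probability distribution from lower-dimensional ones. It is neither commutative nor associative, so one needs to know which rearrangements of an expression preserve its value. Malvestuto [9] studied this question for functions with values in a semifield. His examples include the real field, the sum-product, max-product and min-sum semifields, GF(2) and the Boolean algebra.

A set system $\mathcal H$ is *star-like with centre* $X\in\mathcal H$ if any two distinct members of $\mathcal H$ intersect within $X$. The main result of [9], Theorem 6.5 there, is the following:

> All compositional expressions with base scheme $\mathcal H$ and key $X$ are equivalent if and only if $\mathcal H$ is star-like with centre $X$.

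The same paper decides equivalence for expressions whose sets have the running intersection property. It leaves open the equivalence of two arbitrary expressions, and the recognition of expressions with a closed-form value. Later work treats marginalization by symbolic computation [10], the relation to Bayesian models [11], and laws of composition in valuation algebras [7]. We know of no published equivalence criterion for arbitrary expressions.

One would expect such a criterion to depend on the semifield, just as containment of conjunctive queries depends on the semiring of annotations [3, 8]. Subtraction-free identities pass from the positive reals to the max-product semifield (see [2, 4] for transfer principles), but not in the other direction. For instance,
$$(x+y)(y+z)(x+z)=(x+y+z)(xy+yz+xz)$$
holds in the max-product semifield and fails for real numbers. Finite fields have identities of their own: in GF(3), dividing by a nonzero marginal is the same as multiplying by it.

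Call two expressions *$K$-equivalent* if they are equivalent over the semifield $K$ for every choice of finite domains. We shall prove the following result (Theorem 6.1 and Corollary 6.2):

> $K$-equivalence is one and the same relation for all semifields $K$ with at least three elements, and it is decidable in polynomial time. If $K$ has two elements, any two expressions with the same base scheme are $K$-equivalent.

The counterexamples that we construct may need large domains. For the star-like theorem itself, two values per variable suffice if $|K|\ge4$, and three suffice if $|K|=3$. Some such assumption is necessary, although none is stated in [9].

Several ingredients are standard. The reduced form combines the distributive law [1] with the removal of barren nodes [12]. We also use colour refinement [14], and the passage from max-plus arithmetic to leading exponents [13]. The main work is to show that expressions with different reduced forms can be told apart over idempotent semifields and over small fields.

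Section 2 fixes the definitions. Section 3 introduces the reduced form, and Section 4 represents it by a hypergraph. Section 5 turns colourings of this hypergraph into databases. Section 6 contains the equivalence criterion and its consequences, and Section 7 lists what remains open. One combinatorial proof is deferred to the Appendix.

## 2. PRELIMINARIES

### 2.1. Semifields

A *semifield* $K$ is a commutative semiring in which $0\ne1$, $0\cdot x=0$ for all $x$, and the nonzero elements form a multiplicative group. We put $0^{-1}=0$. The next lemma collects elementary facts.

**Lemma 2.1.** Let $\mathcal P$ be a finite set of monic polynomials with nonnegative integer coefficients. There is a number $q_0$ with the following property. If $|K|\ge3$ and $K$ is not a field with at most $q_0$ elements, then some $\tau\in K$ satisfies $P(\tau)\neq0$ for all $P\in\mathcal P$, and $P(\tau)\ne Q(\tau)$ for all $P,Q\in\mathcal P$ of different degrees.

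*Proof.* In a field it suffices to avoid the roots of the nonzero polynomials $P$ and $P-Q$. Their number is bounded in terms of $\mathcal P$.

Suppose that $K$ is not a field. Then $x+y=0$ forces $x=y=0$, since otherwise $1$ would have an additive inverse. Hence $P(\tau)\ne0$ whenever $\tau\ne0$. Moreover, $1$ is the only root of unity: if $x^k=1$, the nonzero element $s=1+x+\dots+x^{k-1}$ satisfies $xs=s$.

*Case 1:* $1+1=1$. Take $x\ne0,1$. If $1+x$ and $1+x^{-1}$ were both $1$, we would have $x=x(1+x^{-1})=1$. Let $\tau$ be one of them that differs from $1$. Then $1+\tau=\tau$, so $P(\tau)=\tau^{\deg P}$, and the powers of $\tau$ are distinct.

*Case 2:* $1+1\ne1$. Suppose that $i=i+j$ in $K$ for positive integers $i,j$. Then $i=i+ij$, so $1=1+j$. The positive integers then take finitely many values in $K$, which makes $1+1$ a root of unity, a contradiction. So the nonnegative integers embed in $K$, and a large integer serves as $\tau$. □

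The proof also shows that a finite semifield with at least three elements is a field.

### 2.2. Compositional expressions

We follow [9]. Each variable $A$ has a finite nonempty domain $dom(A)$. A *distribution function* on a set $X$ of variables is a map from $dom(X)=\prod_{A\in X}dom(A)$ to $K$. Its *marginal* $f^{\downarrow Y}$ is obtained by summing over the variables of $X-Y$.

Let $f$ and $g$ be distribution functions on $X$ and $Y$. Their *composition*
$$f\triangleright g=f\cdot g\cdot (g^{\downarrow X\cap Y})^{-1}$$
is defined if $g^{\downarrow X\cap Y}$ is nonzero wherever $f$ is. For $X\cap Y=\emptyset$ the requirement is $g^{\downarrow\emptyset}\ne0$. When defined, $f\triangleright g$ has marginal $f$ on $X$, and it is nonzero exactly where both $f$ and $g$ are.

A *compositional expression* $\theta$ is a parenthesized expression built with $\triangleright$ from distinct nonempty sets of variables. We call these sets *tables*. They form the *base scheme* $\mathcal H$, the leftmost one is the *key*, and their union is $V(\theta)$.

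A *database* $\mathbf d$ assigns a distribution function $f_X$ to each table $X$. It is *valid* for $\theta$ if all compositions in $\theta$ are defined, and the result is then written $E_\theta(\mathbf d)$. For given $K$ and given domains, two expressions with the same base scheme are *equivalent* if their results agree on all databases valid for both.

**Remark 2.2.** Enlarging the domains and padding a database with zeros preserves validity, and pads the result with zeros. So inequivalence persists when domains grow.

## 3. THE REDUCED FORM

### 3.1. Factors

*Factors* are formal objects, defined recursively. Each factor $\varphi$ has a *scope* $sc(\varphi)$, which is a set of variables. For a set $F$ of factors, $sc(F)$ is the union of their scopes, and $F|R$ is the set of members of $F$ whose scope meets $R$. We write $F|A$ for $F|\{A\}$. A set $R$ is *$F$-connected* if it is connected in the graph on $R$ that joins two variables when they lie in the scope of one member of $F$.

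(i) Every table $X$ is a factor, with scope $X$.

(ii) Let $F_a$ be a finite set of factors, and let $S_a$ be a nonempty $F_a$-connected subset of $sc(F_a)$ with $F_a|S_a=F_a$. Then $a=(S_a,F_a)$ is a factor, called an *atom*, with scope $sc(F_a)-S_a$.

Given a database, the *value* of a factor is the function on its scope defined by
$$\langle X\rangle=f_X,\qquad \langle F\rangle=\prod_{\varphi\in F}\langle\varphi\rangle,\qquad Z_a=\sum_{dom(S_a)}\langle F_a\rangle,\qquad\langle a\rangle=Z_a^{-1}.$$
We put $F_a^+=F_a\cup\{a\}$. So $\langle F_a^+\rangle$ plays the role of a conditional distribution of $S_a$ given $sc(a)$.

A factor is *inside* $a$ if it belongs to $F_a$ or is inside a member of $F_a$. A table has *size* $1$. The size of $a$ is $|S_a|$ plus the sizes of the members of $F_a$. If $R\subseteq S_a$ is nonempty and $F_a$-connected, the atom $a|R=(R,F_a|R)$ is a *part* of $a$. We write $b\le a$ if $b$ is a part of $a$.

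### 3.2. The reduction procedure

With each expression $\theta$ we associate a list of atoms, the *blocks of $\theta$*. For a single table the list is empty. For $\theta=\lambda\triangleright\rho$ it is obtained by the following *reduction*, in which $Y$ is the key of $\rho$ and the variables of $V(\lambda)$ are called *observed*.

*Step 1.* Mark each block $a$ of $\rho$ for which $S_a$ contains an observed variable. Then, repeatedly, mark each block $a$ of $\rho$ for which $S_a$ meets the scope of a marked block.

*Step 2.* Let $G$ be the union of $\{Y\}$ and the sets $F_a^+$ of the marked blocks. For each $G$-connected component $R$ of $sc(G)-V(\lambda)$, *create* the block $(R,G|R)$.

*Step 3.* List the blocks of $\lambda$, then the created blocks, and then the unmarked blocks of $\rho$ in their previous order.

If $X$ is the key of $\theta$, the *reduced form* of $\theta$ is
$$\Phi(\theta)=\{X\}\cup\bigcup_{a\text{ a block of }\theta}F_a^+. \tag{1}$$

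An immediate induction gives the following facts.

- The key and the sets $S_a$ of the blocks partition $V(\theta)$.
- The scope of a block is covered by the key and the sets $S_c$ of the earlier blocks.
- In Step 2, $sc(G)$ is the union of $Y$ and the sets $S_a$ of the marked blocks.
- A block created at $\lambda\triangleright\rho$ has its scope in $V(\lambda)$, and all tables inside it belong to $\rho$.

**Example 3.1.** Let $\theta=(AB\triangleright BC)\triangleright(CD\triangleright AD)$. The left operand has the block $c=(\{C\},\{BC\})$, and the right operand has the block $b=(\{A\},\{AD\})$. The last reduction marks $b$ and creates $a=(\{D\},\{CD,AD,b\})$. So $\Phi(\theta)=\{AB,BC,CD,AD,a,b,c\}$.

### 3.3. Properties of blocks

Let $a$ be created at $\lambda\triangleright\rho$, and let $A\in S_a$. The *owner* $own(a,A)$ is the first table of $\rho$ that contains $A$.

**Lemma 3.2.** The union in (1) is disjoint, and no atom is created twice during the reduction of $\theta$. Moreover, the created blocks have the following properties.

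(a) For $A\in S_a$ there is a set $M(a,A)$ of created blocks, each with $A$ in its scope, such that $F_a|A$ is the disjoint union of $\{own(a,A)\}$ and the sets $F_c^+|A$ with $c\in M(a,A)$. Every table inside such a block $c$ comes after $own(a,A)$ in $\theta$.

(b) If $own(a,A)=own(b,A)$, then one of $F_a|A$ and $F_b|A$ contains the other.

(c) If $b$ is inside $a$, then $b$ is not a part of $a$.

(d) Let $c\in M(a,B)$, and let $R\subseteq S_a\cap S_c$ be such that $R\cup\{B\}$ is $F_c$-connected. Then either $F_c|R\subseteq F_a$, or $c\in F_b$ for some atom $b\in F_a|R$.

*Proof.* We use induction on $\theta$. For a subexpression $\rho$ and $A\in V(\rho)$, put $L_\rho(A)=\{Y\}$ if $A$ lies in the key $Y$ of $\rho$. Otherwise put $L_\rho(A)=F_a|A$, where $a$ is the block of $\rho$ with $A\in S_a$. The procedure gives
$$L_{\lambda\triangleright\rho}(A)=\begin{cases}L_\lambda(A)&\text{if }A\in V(\lambda),\\ L_\rho(A)\cup\bigcup\{F_c^+|A:\ c\text{ marked},\ A\in sc(c)\}&\text{otherwise.}\end{cases}\tag{2}$$
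The union is disjoint by the inductive hypothesis.

(a) Iterate (2) down to the owner, and let $M(a,A)$ consist of the blocks $c$ met on the way. If such a block was created at $\lambda'\triangleright\rho'$, then $A\in V(\lambda')$ and the tables inside it belong to $\rho'$. So they come after the owner.

Suppose now that $b$ is created within the right operand of the subexpression at which $a$ is created. The reductions *between $b$ and $a$* are those, up to and including the creation of $a$, whose right operand contains the creation of $b$. All other reductions above $b$ leave the blocks on its side unchanged. A variable of $S_a\cap S_b$ has the same owner in $a$ and $b$ exactly when it is never observed between $b$ and $a$.

(b) If $a\ne b$, the common owner shows that one of the two, say $b$, is created in the position just described. Then (2) gives $F_b|A\subseteq F_a|A$.

(c) We show that $b\not\le a$ for every $b$ in that position. Suppose that $b\le a$. By (a), $own(a,A)$ is the first table belonging to $F_a|A$, and likewise for $b$. So the owners agree on $S_b$, and no variable of $S_b$ is observed between $b$ and $a$.

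Since $S_b$ meets $S_a$, one of these reductions marks $b$. It must therefore mark a block $c$ whose scope contains some $A\in S_b$. By (2), $c\in F_a|A=F_b|A$. This contradicts the disjointness of $F_b^+$ and $F_c^+$ at that reduction.

In particular $a\ne b$. Blocks created together have disjoint sets $S$, and any remaining pair of blocks involves disjoint sets of tables. So no atom is created twice. Each member of $G$ meets at most one component $R$, and hence (1) is disjoint.

(d) Consider the reductions between $c$ and $a$, starting with the one that marks $c$. None of them observes $B$. Let $R'\subseteq R$ be a set of variables that none of them observes, with $R'\cup\{B\}$ $F_c$-connected. By Step 2, after each of these reductions there is a block $b$ with
$$R'\cup\{B\}\subseteq S_b,\qquad \{c\}\cup F_c|(R'\cup\{B\})\subseteq F_b.$$
If no variable of $R$ is observed, take $R'=R$ to obtain the first alternative.

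Otherwise, take a shortest $F_c$-path in $R\cup\{B\}$ from $B$ to a variable $A$ that is observed at some of these reductions. Let $R'$ be its interior. Consider the block $b$ just after the last reduction that observes $A$. The last link of the path belongs to $F_b$, so $A\in sc(b)$. This reduction does not create $a$, because $A\in S_a$. Since $B\in S_a\cap S_b$, a later reduction marks $b$, and (2) gives $b\in F_a|A$. □

For $A\in sc(\varphi)$, define the *degree* by $\deg_A X=1$ and $\deg_Aa=-\sum_{\varphi\in F_a|A}\deg_A\varphi$. An atom $a$ is *balanced* if
$$\sum_{\varphi\in F_a|A}\deg_A\varphi=1\qquad\text{for all }A\in S_a.$$
By Lemma 3.2(a), every created block is balanced.

**Theorem 3.3.** Over any semifield, $E_\theta(\mathbf d)=\langle\Phi(\theta)\rangle$ for every valid database $\mathbf d$. If all functions $f_X$, and the functions $Z_a$ of all created blocks, are nowhere zero, then $\mathbf d$ is valid.

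*Proof.* We prove the formula by induction, together with the following statement.

(∗) For each block $a$, the function $Z_a$ is nonzero wherever the function on the key and the functions $\langle F_c^+\rangle$ of all earlier blocks are nonzero.

Let $\theta=\lambda\triangleright\rho$. In $\langle\Phi(\rho)\rangle$, sum out the sets $S_a$ of the unmarked blocks, from last to first. At its turn, $S_a$ meets only the factors of $F_a^+$, and these sum to $Z_aZ_a^{-1}$. By (∗), this equals $1$ wherever the remaining product is nonzero. So we are left with $\langle G\rangle$, and
$$E_\rho(\mathbf d)^{\downarrow V(\lambda)\cap V(\rho)}=\langle G_0\rangle\prod_{a\text{ created at }\theta}Z_a,\tag{3}$$
where $G_0$ consists of the members of $G$ with scope in $V(\lambda)$.

Where $E_\lambda(\mathbf d)=0$, both sides of the claimed formula vanish. Elsewhere (3) is nonzero by validity, and cancelling $\langle G_0\rangle$ gives the formula. This also proves (∗) for the created blocks. For an unmarked block, the hypothesis of (∗) in $\theta$ implies $\langle G\rangle\ne0$, and hence the hypothesis of (∗) in $\rho$.

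The assertion on validity follows from (3) by the same induction. □

## 4. UNFOLDINGS

### 4.1. The hypergraph of a set of factors

Let $\Psi$ be a finite set of factors. Informally, its unfolding $U(\Psi)$ is obtained by writing out all the nested sums and giving each summation variable a name of its own.

An *occurrence* is a sequence $\kappa=\varphi_1\cdots\varphi_j$, $j\geq1$, with $\varphi_1\in\Psi$ and $\varphi_{i+1}\in F_{\varphi_i}$. Its *label* is $\varphi_j$. It is an *edge* if the label is a table, and a *node* otherwise. For a node, $S_\kappa$, $F_\kappa$ and the size refer to the label.

There are two kinds of *vertices* of *type* $A$. One is the *constant* $A$. The others are the *bound vertices* $(\kappa,A)$, where $\kappa$ is a node and $A\in S_\kappa$.

Put $\kappa[A]=(\nu,A)$, where $\nu$ is the longest prefix of $\kappa$, possibly $\kappa$ itself, that is a node with $A\in S_\nu$. If there is no such prefix, $\kappa[A]$ is the constant $A$. The *arguments* of $\kappa$ are the vertices $\kappa[A]$ with $A$ in the scope of its label. An occurrence is *at* each of its arguments. Thus the occurrences at $(\mu,A)$ are the occurrences $\mu\varphi_1\cdots\varphi_j$, $j\ge1$, with $A\in sc(\varphi_i)$ for all $i$.

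**Remark 4.1.** Let $\Psi=\Phi(\theta)$, and let $s=(\mu,A)$, where $\mu$ has label $a$. We call $own(a,A)$ the owner of $s$. Set aside the occurrences $\mu\,own(a,A)$ and $\mu c$ with $c\in M(a,A)$. By Lemma 3.2(a), the other occurrences at $s$ split into pairs
$$\mu\varphi_1\cdots\varphi_j,\qquad\mu c\varphi_1\cdots\varphi_j\qquad(c\in M(a,A),\ \varphi_1\in F_c|A).$$
We call the members of a pair *partners*. They have the same label.

An *isomorphism* of unfoldings consists of bijections of the vertices and of the edges that fix the constants and preserve types, edge labels and edge arguments. It is not required to respect nodes. So it records neither the nesting of the sums nor which terms are inverted. This information can nevertheless be recovered.

**Theorem 4.2.** If $U(\Phi(\theta_1))$ and $U(\Phi(\theta_2))$ are isomorphic, then $\Phi(\theta_1)=\Phi(\theta_2)$.

The proof is in the Appendix.

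### 4.2. Stable colourings

A *colouring* is an equivalence relation $\sim$ on the vertices in which each class has one type and each constant is alone in its class. The *colour* of an edge consists of its label and the classes of its arguments. For a bound vertex $s=(\mu,A)$ and an edge colour $\gamma$, let $N_\gamma(s)$ be the sum of $(-1)^{j-1}$ over the edges $\mu\varphi_1\cdots\varphi_j$ at $s$ of colour $\gamma$.

Throughout, $m\in\{0,2,3,\dots\}$, and congruence modulo $0$ means equality. A colouring is *$m$-stable* if
$$s\sim s'\quad\text{implies}\quad N_\gamma(s)\equiv N_\gamma(s')\pmod m$$
for all bound vertices $s,s'$ and all $\gamma$. Edges of the same colour may cancel in $N_\gamma(s)$. The next theorem rules this out for reduced forms.

**Theorem 4.3.** In an $m$-stable colouring of $U(\Phi(\theta))$, distinct vertices have distinct colours, and so do distinct edges.

*Proof.* By Remark 4.1, the sum of $N_\gamma(s)$ over the colours with label $Y$ is $1$ if $Y$ is the owner of $s$, and $0$ otherwise. So equally coloured bound vertices have the same owner.

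Call a table $Y$ *settled* if, whenever $(\mu,A)\sim(\mu',A)$ have owner $Y$,
$$F_\mu|A=F_{\mu'}|A\qquad\text{and}\qquad\mu[B]\sim\mu'[B]\ \text{ for all }B\in sc(F_\mu|A).\tag{4}$$
Call an atom settled if all tables inside it are settled.

*Claim 1.* Let $\kappa,\kappa'$ be nodes with labels $b,b'$, where $b$ is settled, and let $(\kappa,A)\sim(\kappa',A)$. Then $b\le b'$, and $\kappa[B]\sim\kappa'[B]$ for all $B\in sc(F_b)$.

We use induction on the size of $b$. Let $R$ be the set of $C\in S_b\cap S_{b'}$ with $(\kappa,C)\sim(\kappa',C)$. By (4), it suffices to show that $R=S_b$.

Let $B\in S_b$ share a factor of $F_b$ with some $C\in R$. By (4), $(\kappa,B)\sim\kappa'[B]$. Hence $\kappa'[B]=(\nu,B)$ for a prefix $\nu$ of $\kappa'$, and $F_\nu|B=F_b|B$. If $\nu\ne\kappa'$, then $\kappa'$ is at $(\nu,B)$, so $b'$ is inside $b$. In that case $b'$ is settled and smaller than $b$, and induction gives $b'\le b$, contrary to Lemma 3.2(c). So $B\in R$. The claim follows since $S_b$ is connected.

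*Claim 2.* Let $\mu,\mu'$ be nodes, or let both be empty, with $F_\mu=F_{\mu'}=\Phi(\theta)$. Let $G\subseteq F_\mu\cap F_{\mu'}$, with all atoms of $G$ settled. Suppose that $\mu\varphi_1\cdots\varphi_j$ and $\mu'\psi_1\cdots\psi_l$, where $\varphi_1,\psi_1\in G$, have the same label and equally coloured arguments. Then $\varphi_1\cdots\varphi_j=\psi_1\cdots\psi_l$, and $\mu\varphi_1$ and $\mu'\varphi_1$ have equally coloured arguments.

We use induction on $j+l$. The case $j=l=1$ is trivial. Otherwise let $\kappa,\kappa'$ be the two sequences with their last terms removed. By symmetry, assume that $j\ge2$, and that either $l=1$ or $\kappa$ is no larger in size than $\kappa'$.

Let $b$ be the label of $\kappa$, and take $B\in S_b\cap sc(\varphi_j)$. Then $(\kappa,B)\sim\kappa'[B]=(\nu,B)$ for a prefix $\nu$ of $\kappa'$. By Claim 1, $b$ is a part of the label of $\nu$. If $\nu$ were a prefix of $\mu'$, then $b$ would also be inside that label, contrary to Lemma 3.2(c). So $l\ge2$ and the label of $\nu$ is settled. Claim 1 in the other direction shows that this label is $b$, and the assumption on sizes gives $\nu=\kappa'$. By Claim 1, the inductive hypothesis applies to $\kappa$ and $\kappa'$. This proves Claim 2.

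We now settle the tables from last to first. Assume that all tables after $Y$ are settled, and let $s=(\mu,A)\sim s'=(\mu',A)$ have owner $Y$. By Lemma 3.2(a), the atoms of $F_\mu|A$ and $F_{\mu'}|A$ are settled. Claim 2, applied with the same node twice, shows that the edges at $s$ have distinct colours, and likewise at $s'$. Since $\pm1\not\equiv0\pmod m$, the same colours occur at $s$ and at $s'$.

Each member of $F_\mu|A$ contributes a positive number of edges at $s$, depending only on that member and on $A$. So Lemma 3.2(b) gives $F_\mu|A=F_{\mu'}|A$. Claim 2 with $G=F_\mu|A$ gives the rest of (4).

Hence all tables are settled. By Claim 2 with empty $\mu$ and $\mu'$, an occurrence is determined by its label and the colours of its arguments. This proves the statement for edges and, together with Claim 1, for vertices. □

## 5. FROM COLOURINGS TO DATABASES

In this section $\Psi$ is a finite set of factors and $\alpha:\Psi\to\mathbb Z$ is a function. Let $\mathcal A$ be a finite set of balanced atoms that contains the atoms of $\Psi$ and every atom inside a member of $\mathcal A$. A database is *regular* if all $f_X$ and all $Z_a$ with $a\in\mathcal A$ are nowhere zero. Given a colouring of $U(\Psi)$, the *weight* $w(\gamma)$ of an edge colour is the sum of $(-1)^{j-1}\alpha(\varphi_1)$ over all edges $\varphi_1\cdots\varphi_j$ of that colour.

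**Theorem 5.1.** Suppose that, for every $m$ and every $m$-stable colouring of $U(\Psi)$, some edge colour has weight $\not\equiv0\pmod m$. Then there is $d_0$ such that, over every semifield with at least three elements, some regular database on domains of size at most $d_0$ makes
$$\prod_{\varphi\in\Psi}\langle\varphi\rangle^{\alpha(\varphi)}\tag{5}$$
different from $1$ at some tuple.

The proof occupies the rest of the section. The idea is to make each sum $Z_a$ concentrate on one tuple of colours, so that evaluating the factors carries out colour refinement.

### 5.1. Selections

A *selection* consists of a finite set $C_A$ with a distinguished element $o_A$ for each variable $A$, and a map $\sigma_a:C_{sc(a)}\to C_{S_a}$ for each $a\in\mathcal A$. Here $C_R=\prod_{A\in R}C_A$.

A selection assigns values to the vertices. The constant $A$ gets $o_A$. The vertices of a node with label $a$ get $\sigma_a(z)$, where $z$ lists the values of its arguments. In the *initial selection*, $C_A=\{0,1\}$, $o_A=0$, and every $\sigma_a$ returns the tuple of ones. Equality of values is then a colouring, and an edge colour can be written as a pair $(X,z)$ with $z\in C_X$.

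Fix a variable $A$ and an edge colour $\gamma$. Define integers $\delta(\varphi,z)$ for $A\in sc(\varphi)$, and $\eta(a,z)$ for $A\in sc(F_a)$, by
$$\delta(X,z)=\begin{cases}1&\text{if }(X,z)=\gamma,\\0&\text{otherwise,}\end{cases}\qquad\eta(a,z)=\sum_{\varphi\in F_a|A}\delta\big(\varphi,(z,\sigma_a(z))\big),\qquad\delta(a,z)=-\eta(a,z).$$
Tuples are restricted to scopes as needed. If $\kappa$ has label $a$ and argument values $z$, and $A\in S_a$, then $N_\gamma((\kappa,A))=\eta(a,z)$.

For $m\ge2$ let $J=\mathbb Z/m\mathbb Z$. For $m=0$ let $J$ be a finite set of integers containing $0$ and all $\eta(a,z)$. The *refinement at $(A,\gamma)$* replaces $C_A$ by $C_A\times J$ and $o_A$ by $(o_A,0)$. The new map $\sigma_a$ ignores the new coordinate of its input. If $A\in S_a$, it appends $\eta(a,z)$ to the $A$-component of its output.

A refinement keeps the old coordinates of all vertex values, and appends $N_\gamma(s)$ modulo $m$ to each bound vertex $s$ of type $A$. If the colouring is not $m$-stable, some refinement therefore splits a class. So finitely many refinements lead from the initial selection to one whose colouring is $m$-stable.

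### 5.2. Infinite semifields and large fields

Take $m=0$. Given functions $e_X:C_X\to\mathbb Q$, define
$$e_a(z)=-\max_{x\in C_{S_a}}\sum_{\varphi\in F_a}e_\varphi(z,x).$$
We say that $e$ *realizes* the selection if each of these maxima is attained only at $x=\sigma_a(z)$.

The initial selection is realized by $e_X(z)=\sum_{A\in X}z_A$. Indeed, by induction $e_\varphi(z)$ is a constant plus $\sum_Az_A\deg_A\varphi$. By balance, each $x_A$ then has coefficient $1$ in the sum to be maximized.

Suppose that $e$ realizes a selection, and consider its refinement at $(A,\gamma)$. Let $j\in J$ be the new coordinate, and let $\varepsilon>0$ be a small rational number. For each table $X$ containing $A$, add $\varepsilon(2j\,\delta(X,z)-j^2)$ to $e_X$. We claim that the new functions have the form
$$e_\varphi(z)+\varepsilon r_\varphi(z)+\varepsilon\big(2j\,\delta(\varphi,z)-j^2\deg_A\varphi\big),\tag{6}$$
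where $r_\varphi$ depends on neither $j$ nor $\varepsilon$, and the last term is absent if $A\notin sc(\varphi)$.

Assume (6) for the members of $F_a$. For small $\varepsilon$, the old coordinates of any maximizer are $\sigma_a(z)$. If $A\notin S_a$, substituting them gives (6) for $a$. If $A\in S_a$, then by balance $j$ must maximize $2j\,\eta(a,z)-j^2$. The only maximizer is $j=\eta(a,z)$, and (6) follows again. So the refinement is realized.

We can therefore realize a selection whose colouring is $0$-stable. Let $\gamma=(X,z)$ have nonzero weight. Adding a small $\varepsilon$ to the single entry $e_X(z)$ leaves all maximizers unchanged, and so changes $\sum_\varphi\alpha(\varphi)e_\varphi(o)$ by $\varepsilon w(\gamma)$. Hence we may assume that this sum is nonzero. After scaling, we may also assume that all $e_X$ are integer-valued.

Now put $dom(A)=C_A$ and $f_X=t^{e_X}$, where $t$ is an indeterminate. Evaluate the factors by the usual subtraction-free rules for fractions. Each value $\langle\varphi\rangle(z)$ is obtained as $P/Q$, where $P$ and $Q$ are monic, have nonnegative integer coefficients, and satisfy $\deg P-\deg Q=e_\varphi(z)$. Sums preserve this form because each has exactly one term of highest degree. The value of (5) at $o$ is such a fraction, with $\deg P\ne\deg Q$.

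Apply Lemma 2.1 to $t$ and all the polynomials that occur in this calculation, and substitute $\tau$ for $t$. This gives the required database, on the same domains, over all semifields with at least three elements except the fields with at most $q_0$ elements.

### 5.3. Finite fields

Let $K=\mathrm{GF}(q)$ with $q\ge3$. Put $m=q-1$, and let $\omega$ generate the multiplicative group. Consider a regular database together with maps $\pi:dom(A)\to C_A$ whose images contain the elements $o_A$. We say that it *realizes* the selection if, for all $a\in\mathcal A$ and $y\in dom(sc(a))$,
$$\sum_{x\in dom(S_a):\ \pi x=z}\langle F_a\rangle(y,x)=\begin{cases}Z_a(y)&\text{if }z=\sigma_a(\pi y),\\0&\text{otherwise.}\end{cases}\tag{7}$$

For the initial selection, take $dom(A)=\{0,0',1\}$ with $\pi0=\pi0'=0$ and $\pi1=1$. Let $h(0)=h(1)=1$ and $h(0')=-1$, and put $f_X(x)=\prod_{A\in X}h(x_A)$. The function $h$ sums to $0$ on the fibre over $0$, and to $1$ on the fibre over $1$. By induction and balance, $\langle\varphi\rangle(x)=\prod_A h(x_A)^{\deg_A\varphi}$ and (7) holds.

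For a refinement at $(A,\gamma)$, replace $dom(A)$ by $dom(A)\times J\times J$, with $\pi(x,u,j)=(\pi x,j)$. Put $g(u,j)=\omega^{-uj}/m$, noting that $m\neq 0$ in $K$. For each table $X$ containing $A$, multiply $f_X(x)$ by $\omega^{u\,\delta(X,\pi x)}g(u,j)$. We claim that $\langle\varphi\rangle(x)$ is unchanged if $A\notin sc(\varphi)$, and is otherwise multiplied by
$$\omega^{u\,\delta(\varphi,\pi x)}\,g(u,j)^{\deg_A\varphi}.$$

Assume this for the members of $F_a$, and let $A\in sc(F_a)$, the other case being trivial. The multiplier of $\langle F_a\rangle$ depends on the old coordinates only through $\pi$. By (7), the sum over an old fibre vanishes unless it is the fibre over $\sigma_a(\pi y)$. On that fibre the sum is
$$Z_a(y)\,\omega^{u\,\eta(a,\pi y)}\,g(u,j)^{k},\qquad k=\sum_{\varphi\in F_a|A}\deg_A\varphi.$$
If $A\in sc(a)$, inverting this gives the claim for $a$. If $A\in S_a$, then $k=1$, and
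$$\frac1m\sum_{u\in J}\omega^{u(\eta(a,\pi y)-j)}$$
equals $1$ for $j\equiv\eta(a,\pi y)$ and $0$ for all other $j$. This proves the claim. It also shows that the new database is regular and realizes the refinement.

Realize a selection whose colouring is $m$-stable, and let $\gamma=(X,z)$ have weight $\not\equiv0\pmod m$. Multiply $f_X(x)$ by $\omega$ whenever $\pi x=z$. By (7) and induction, each $\langle\varphi\rangle(y)$ is multiplied by a power of $\omega$ that depends only on $\pi y$. For an atom $a$, this power is the inverse of the multiplier of $\langle F_a\rangle$ at $(\pi y,\sigma_a(\pi y))$.

So the database stays regular, and at a tuple $y$ with $\pi y=o$ the value of (5) is multiplied by $\omega^{w(\gamma)}\ne1$. One of the two databases is therefore as required.

This construction is needed only for the finitely many $q\le q_0$. Taking for $d_0$ the largest domain size used here or in Subsection 5.2 completes the proof of Theorem 5.1. □

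## 6. EQUIVALENCE OF COMPOSITIONAL EXPRESSIONS

### 6.1. The criterion

**Theorem 6.1.** Let $\theta_1$ and $\theta_2$ be compositional expressions with the same base scheme.

(a) If $\Phi(\theta_1)=\Phi(\theta_2)$, they are equivalent over every semifield and for all domains.

(b) If $\Phi(\theta_1)\ne\Phi(\theta_2)$, there is $d_0$, depending only on $\theta_1$ and $\theta_2$, such that they are inequivalent over every semifield with at least three elements whenever all domains have at least $d_0$ values.

(c) Over a semifield with two elements, they are equivalent for all domains.

(d) Whether $\Phi(\theta_1)=\Phi(\theta_2)$ can be decided in time polynomial in the length of the expressions.

*Proof.* (a) This follows from Theorem 3.3.

(b) Put $\Phi_i=\Phi(\theta_i)$ and $\Psi=\Phi_1\cup\Phi_2$. Let $\alpha$ be the indicator of $\Phi_1$ minus that of $\Phi_2$, and let $\mathcal A$ consist of all blocks created for either expression.

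An $m$-stable colouring of $U(\Psi)$ restricts to $m$-stable colourings of $U(\Phi_1)$ and $U(\Phi_2)$. By Theorem 4.3, each colour occurs at most once in each of them. Suppose that all weights vanish modulo $m$. Then the same edge colours occur in both. Every bound vertex is an argument of an edge, so matching equal colours is an isomorphism. This contradicts Theorem 4.2.

Hence Theorem 5.1 applies. By Theorem 3.3, the resulting database $\mathbf d$ is valid for both expressions, and (5) equals $E_{\theta_1}(\mathbf d)/E_{\theta_2}(\mathbf d)$. Remark 2.2 extends the counterexample to all larger domains.

(c) The only nonzero denominator is $1$. So $E_\theta(\mathbf d)=\prod_Xf_X$ for every valid database.

(d) Let there be $n$ tables. The blocks created in one reduction have disjoint factor sets, each containing a table. So each expression creates at most $n^2$ blocks. Store each block as a set of variables and a set of identifiers of earlier factors. Give it the identifier of an equal stored block, from either expression, if there is one. All steps are then set operations and graph searches on objects of polynomial size. □

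**Corollary 6.2.** For every semifield $K$ with at least three elements, $\theta_1$ and $\theta_2$ are $K$-equivalent if and only if $\Phi(\theta_1)=\Phi(\theta_2)$.

**Example 6.3.** Let $\theta$ be as in Example 3.1. The expressions
$$\theta\triangleright DE\qquad\text{and}\qquad(AB\triangleright BC)\triangleright((CD\triangleright DE)\triangleright AD)$$
both have the reduced form $\Phi(\theta)\cup\{DE,(\{E\},\{DE\})\}$, so they are equivalent. On the other hand, $AB\triangleright(BC\triangleright(CD\triangleright AD))$ has a block $a$ with $S_a=\{C,D\}$. So it is not $K$-equivalent to $\theta$ when $|K|\ge3$. These base schemes are cyclic, so the criteria of [9] do not apply to either pair.

### 6.2. Star-like set systems on small domains

**Theorem 6.4.** Suppose that $|K|\ge4$ and all domains have at least two values, or that $|K|=3$ and all domains have at least three values. Then all expressions with base scheme $\mathcal H$ and key $X$ are equivalent if and only if $\mathcal H$ is star-like with centre $X$.

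*Proof.* (*If*) This is Corollary 6.4 of [9], and it also follows from the reduced form. The scope of a created block consists of variables shared by two tables, so it lies in $X$. By Lemma 3.2(a), the blocks of any expression with key $X$ are then the atoms $(Y-X,\{Y\})$ with $Y\not\subseteq X$.

(*Only if*) Let $A\in(Y\cap Y')-X$ for distinct tables $Y,Y'$. There are distinct functions $p,p'$ on $dom(A)$ with the same support and with sum $1$. For $|K|\ge4$, take the pair $(1,x)/(1+x)$ for two nonzero elements $x$ with $1+x\ne0$. For GF(3), take $(1,1,2)$ and $(1,2,1)$.

Fix one value for every variable other than $A$. Let the function on each table be the indicator of these values, multiplied by $p$ for the table $Y$ and by $p'$ for every other table containing $A$. Compose the tables from left to right, once starting with $X,Y$ and once with $X,Y'$. The database is valid for both expressions, and the results have marginals $p$ and $p'$ on $A$. □

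**Example 6.5.** Let $K=\mathrm{GF}(3)$ and $\mathcal H=\{A,B,AB\}$, and let $B$ be binary. For a given database, all results of expressions with key $A$ that are defined have the same support and the marginal $f_A$. Over GF(3), a function on two points is determined by its support and its sum, if that sum is nonzero. So all these expressions are equivalent, although $\mathcal H$ is not star-like with centre $A$. Hence the conditions on domains cannot be removed from Theorem 6.1(b) or Theorem 6.4.

### 6.3. Closed formulas

Call $\theta$ *multiplicative over $K$* if there are integers $k_{X,Y}$ such that
$$E_\theta(\mathbf d)=\prod_{X\in\mathcal H}\ \prod_{Y\subseteq X}\big(f_X^{\downarrow Y}\big)^{k_{X,Y}}$$
for all domains and all valid databases whose marginals are nowhere zero.

**Theorem 6.6.** Let $|K|\ge3$. Then $\theta$ is multiplicative over $K$ if and only if $|F_a|=1$ for every atom $a\in\Phi(\theta)$.

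*Proof.* (*If*) By Lemma 3.2(a), the only member of $F_a$ is a table, so $Z_a$ is one of its marginals. Apply Theorem 3.3.

(*Only if*) Suppose that $a\in\Phi(\theta)$ has $|F_a|\ge2$, and consider any proposed formula. Let $\Psi$ consist of $\Phi(\theta)$, all tables, and all atoms $(S,\{X\})$. Choose $\alpha$, with $\alpha(a)=1$, so that (5) is the quotient of $\langle\Phi(\theta)\rangle$ by the proposed formula. Let $\mathcal A$ consist of the created blocks and the atoms $(S,\{X\})$.

By connectedness, some $A\in S_a$ lies in the scopes of two members of $F_a$. By Theorem 4.3, in any $m$-stable colouring the vertex $s=(a,A)$ has at least two edges, all of distinct colours. A bound vertex of an atom $(S,\{X\})$ has only one edge, so its colour differs from that of $s$. The colour of an edge at $s$ therefore occurs just once in $U(\Psi)$ and has weight $\pm1$. Theorem 5.1 now refutes the formula. □

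## 7. CLOSING NOTE

When domains are unrestricted, semifields give rise to exactly two equivalence relations on compositional expressions with a given base scheme, at most. The first is trivial and belongs to GF(2) and the Boolean algebra. The second is equality of reduced forms and belongs to all other semifields. The following questions are not settled here.

- Our bound $d_0$ is large, since unfoldings may have exponential size and each refinement enlarges a domain. Can $d_0$ be replaced by an absolute constant? By Example 6.5, it would be at least $3$.
- Do binary domains suffice over the max-product semifield?
- Does Theorem 6.1 extend to expressions in which the same table occurs several times? The proof of Theorem 4.3 uses the order of the tables and does not cover this case.

## 8. APPENDIX

We prove Theorem 4.2. Identify the vertices and edges of the two unfoldings by the isomorphism. We then have one hypergraph with two systems of nodes, called *side 1* and *side 2*. Lemma 3.2 and Remark 4.1 apply on each side.

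A *piece* is a pair $(\mu,R)$, where $\mu$ is a node with label $a$ and $a|R$ is a part of $a$. Its label and size are those of $a|R$. Its *top* is the set of vertices $(\mu,A)$ with $A\in R$, and its arguments are the vertices $\mu[A]$ with $A\in sc(a|R)$. We identify the node $\mu$ with the piece $(\mu,S_\mu)$.

The *extent* of an edge consists of that edge alone. The extent of $(\mu,R)$ is the union of its top and the extents of the occurrences $\mu\varphi$ with $\varphi\in F_\mu|R$. Two facts follow from the definitions.

- The arguments of a piece are exactly the vertices outside its extent that are arguments of edges in its extent.
- On one side, the extents of two distinct occurrences are strictly nested if one is a prefix of the other, and disjoint otherwise.

Two pieces on opposite sides *match* if they have the same label, top and extent. They then have the same arguments. An edge matches itself.

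**Lemma 8.1.** Every piece matches a piece on the other side, and every node matches a node.

*Proof.* We use induction on the size $k$. Call an atom or node *small* if its size is less than $k$.

*Part 1: pieces of size $k$.* Let $(\mu,R)$ be such a piece, say on side 1. Let $A\in R$, and let the vertex $s=(\mu,A)$ be $(\mu',A)$ on side 2. All nodes at $s$ on side 1 are small, so they match nodes at $s$ on side 2.

We show that all nodes at $s$ on side 2 are small as well. Otherwise, let $\kappa$ be one of least size that is not small. Choose $\varphi\in F_\kappa|A$ and $B\in S_\kappa\cap sc(\varphi)$. Then $\kappa\varphi$ is at $s$, and it is an edge or a small node.

There is a second occurrence at $s$ with label $\varphi$. If $\kappa$ has a partner $\tilde\kappa$, take $\tilde\kappa\varphi$. Otherwise take $\mu'\varphi$, which exists by Remark 4.1. The arguments of type $B$ of the two occurrences are $(\kappa,B)$ and either $(\tilde\kappa,B)$ or $\mu'[B]$. They are distinct, and neither belongs to the top of a small node of side 2.

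Both occurrences match occurrences at $s$ on side 1. There, an argument of type $B$ of an occurrence at $s$ is either $\mu[B]$ or lies in the top of a node at $s$. The second case is excluded, because such a node matches a small node of side 2. So both arguments equal $\mu[B]$, a contradiction.

Hence matching is a bijection between the occurrences at $s$ on the two sides. Among them, those with maximal extent are the occurrences $\mu\varphi$ on side 1 and $\mu'\varphi$ on side 2. It follows that $F_\mu|A=F_{\mu'}|A$, that $\mu\varphi$ matches $\mu'\varphi$ for each $\varphi$ in this set, and that $\mu[B]=\mu'[B]$ on its scope.

Let $B\in R$ share a factor with $A$, and let $(\mu,B)$ be $(\mu'',B)$ on side 2. Then $\mu'[B]=(\mu'',B)$, so $\mu''$ is a prefix of $\mu'$. Exchanging $A$ and $B$ gives $\mu''=\mu'$. Since $R$ is connected, $(\mu,R)$ matches $(\mu',R)$.

*Part 2: nodes of size $k$.* Suppose that a node $\kappa$ of size $k$, with label $b$, matches a piece $(\mu',S_b)$ with $S_b\ne S_{\mu'}$. Choose such a pair with $\mu'$ of least size, and say that $\kappa$ is on side 1. Let $a'$ be the label of $\mu'$, so that $b\le a'$.

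By connectedness there is $B\in sc(b)\cap S_{a'}$. The vertex $s=(\mu',B)$ is an argument of $\kappa$. On side 1 write $s=(\mu,B)$, and let $a$ be the label of $\mu$. Put $M=M(a,B)$ on side 1 and $M'=M(a',B)$ on side 2.

Suppose that $\kappa$ has a partner at $s$. By Part 1, the partner matches a piece with label $b$ and argument $s$. This is not a piece of $\mu'$, since its top differs from that of $\kappa$. So it is a piece of a node at $s$, which is smaller than $\mu'$. By the choice of $\mu'$, it is that whole node. Then $b$ is inside $a'$, contrary to Lemma 3.2(c). Therefore $\kappa=\mu b$ and $b\in M$.

We now count at $s$ modulo $2$, using Remark 4.1. The number of occurrences at $s$ with a given label is odd exactly when that label is the owner or belongs to $M$ (to $M'$ on side 2). By the inductive hypothesis, the two owners coincide, and $M$ and $M'$ have the same small members.

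Next let $p$ be an atom of size at most $k$ with $B\in sc(p)$. The pieces with label $p$ and argument $s$ belong to $\mu$ (to $\mu'$ on side 2) or to nodes at $s$. By Part 1 their number is the same on both sides. Cancelling partners gives
$$[p\le a]+|\{c\in M:p\le c\}|\equiv[p\le a']+|\{c\in M':p\le c\}|\pmod2,\tag{8}$$
where brackets denote truth values.

Choose $\varphi\in F_b|B$. It is a table or a small atom. By the disjointness in Lemma 3.2(a), it is neither the owner nor in $M$, and hence not in $M'$. Since $\varphi\in F_{a'}|B$, we have $\varphi\in F_c$ for some $c\in M'$.

The atom $c$ is not small. Otherwise $b$ and $c$ would be distinct members of $M$ sharing $\varphi$. So $c$ is not inside $b$. As $c\in F_{a'}$ and $F_b=F_{a'}|S_b$, this gives
$$sc(c)\cap S_b=\emptyset.\tag{9}$$

Take $A\in S_b\cap sc(\varphi)$. By (9), $A\in S_c$. Let $R$ be the $F_c$-connected component of $A$ in $S_b\cap S_c$, and put $p=c|R$. Then $\varphi\in F_p$, and $R\cup\{B\}$ is $F_p$-connected.

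Apply Lemma 3.2(d) on side 2. Its second alternative would put $c$ inside $b$. Hence
$$F_p\subseteq F_{a'}|R=F_b|R,$$
and $p$ has size at most $k$.

Because $\varphi\in F_p$, the only member of $M$ that can have $p$ as a part is $b$, and the only such member of $M'$ is $c$. Moreover, $p\le a'$ if and only if $p\le b$. So (8) reads $[p\le a]+[p\le b]\equiv[p\le b]+1$, which gives $p\le a$.

Finally, apply Lemma 3.2(d) on side 1 to $b\in M$ and $R$. Since $F_a|R=F_p\subseteq F_b$, its second alternative would put $b$ inside itself. Hence
$$F_b|R\subseteq F_a|R=F_p\subseteq F_c.$$
Consider a variable of $S_b$ that shares a factor of $F_b$ with a variable of $R$. That factor belongs to $F_c$. So the variable lies in $S_c$ by (9), and then in $R$. Since $S_b$ is connected, $R=S_b$ and $p=b$. Thus $b\le a$ and $b\in F_a$, contrary to Lemma 3.2(c). □

*Proof of Theorem 4.2.* By Lemma 8.1, the occurrences on the two sides have the same labels and extents. On side $i$, the set $\Phi(\theta_i)$ consists of the labels of the occurrences with maximal extent. Hence $\Phi(\theta_1)=\Phi(\theta_2)$. □
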